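\documentclass[twocolumn,nofootinbib,10pt,aps,prx]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs,physics}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{result}{Result}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\SEP}{\mathrm{SEP}_{\cP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tN}{\widetilde{N}}

\begin{document}

\title{Pure-state entanglement that non-adaptive local measurements certify efficiently is localizable, but magic need not be}
\author{Claude}
\date{Autonomous unpublished manuscript}

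\begin{abstract}
A global property of a pure many-qubit state can be certified from few samples if it survives in the projected states on a small subsystem. We ask whether this condition is also necessary, for protocols that measure each copy with non-adaptive single-qubit measurements. For entanglement it is. For every pure $n$-qubit target and every partition of the qubits, the optimal number of samples for ruling out all separable states lies between $\Omega(n^{-2}L^{-1/3})$ and $\cO(L^{-2})$. Here $L$ is the largest average concurrence that such measurements can localize on two qubits in different parts. The same bounds hold when both the protocol and $L$ are restricted to uniformly random Pauli bases. A two-qubit witness is therefore optimal up to a polynomial for every pure target. For magic the condition is not necessary. We construct pure states whose magic is certified by $\cO(1)$ rounds of suitably chosen Pauli measurements, although measuring any fixed positive fraction of the qubits in any product Pauli basis leaves exponentially little magic on average. A related construction separates certification from localization for circuit complexity.
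\end{abstract}

\maketitle

\section{Introduction}

Most experiments on large quantum systems end by measuring every qubit in a basis chosen in advance. Such data carry a surprising amount of global information. Huang, Preskill, and Soleimanifar showed that polynomially many samples certify almost every pure state~\cite{HPS}, and constantly many are now known to suffice~\cite{Du,CLS}. There are limits, however. Gupta, He, and O'Donnell found superpositions of product states that non-adaptive measurements cannot tell from the corresponding mixtures without exponentially many samples~\cite{GHO}. Whether the quantumness of a given state is visible to local detectors thus depends on its structure.

Du, Liu, Huber, Liu, and Ma proposed \emph{localizable quantumness} as the relevant structure~\cite{Du}. One measures all but a few qubits and examines the projected state on the rest. If that state is typically entangled, magical, or complex, a witness on the small subsystem certifies the corresponding global property. The idea extends localizable entanglement~\cite{VPC,Popp} and the witnesses built on it~\cite{Zwerger,Rodriguez}. The localization of other resources has also been studied in deep thermalization~\cite{Feng}.

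These protocols show that localizability is sufficient. A general test may use many settings and arbitrary functions of all $n$ outcomes, so it might detect quantumness that no small subsystem ever displays. The known results in the converse direction do not exclude this. The Popescu--Rohrlich lemma~\cite{PR,GG} extracts an entangled pair from an entangled pure state, but does not bound the success probability. The lower bound on localizable entanglement in Ref.~\cite{VPC} needs two-point correlations and chooses bases adaptively. We therefore ask:
\begin{center}
\emph{If non-adaptive local measurements certify a property efficiently, must it be localizable?}
\end{center}

We answer this question for pure targets, and the answer depends on the property (Table~\ref{tab:summary}). For entanglement it is yes, and two qubits always suffice. For every pure target, the sample complexity of entanglement certification is polynomial if and only if the two-qubit localizable entanglement is at least inverse polynomial. This gives localizable entanglement an operational meaning in certification. It also shows that no non-adaptive single-qubit protocol outperforms the entanglement witnesses of Ref.~\cite{Du}, used in a suitable basis, by more than a polynomial. For magic and circuit complexity the answer is no. We construct pure states for which these properties are efficiently certified by Pauli measurements, yet fail to localize even on half of the system.

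Section~\ref{sec:overview} explains the results and the ideas behind them. Section~\ref{sec:framework} fixes the model. Section~\ref{sec:ent} treats entanglement, Section~\ref{sec:magic} treats magic and circuit complexity, and Section~\ref{sec:discussion} lists open problems. Complete proofs are in the appendices.

\begin{table*}[t]
\caption{Summary of results for pure $n$-qubit targets. All measurements are single-qubit and non-adaptive within a copy.}
\label{tab:summary}
\small
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}llll@{}}
\toprule
\textbf{Property} & \textbf{Targets} & \textbf{Sample complexity} & \textbf{Localized amount}\\
\midrule
Entanglement (Theorem~\ref{thm:samples}) & all & between $\Omega(n^{-2}L^{-1/3})$ and $\cO(L^{-2})$ & $L$, on two qubits\\
Magic (Theorem~\ref{thm:magic}) & constructed & $\cO(1)$ & $2^{-\Omega(n)}$ on up to $0.99n$ qubits, any Pauli basis\\
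Complexity $2^{\Omega(\sqrt n)}$ (Theorem~\ref{thm:complexity}) & constructed & $\cO(\sqrt n)$ & $2^{-\Omega(\sqrt n)}$ on up to $n/2$ qubits, any product basis\\
\bottomrule
\end{tabular*}
\end{table*}

\section{Overview of Methods and Results}\label{sec:overview}

\textit{Entanglement certification.}
A lower bound against all protocols requires a separable state that imitates the target in every product measurement. Our main result builds one from a hypothesis on two-qubit projected states alone.

\begin{result}[Separable model, informal]\label{res:model}
Let $\psi$ be a pure $n$-qubit state whose qubits are divided into parts. Suppose that no product measurement localizes an average concurrence above $L$ on two qubits in different parts. Then one separable state reproduces the full outcome distribution of every product measurement on $\psi$, up to squared Hellinger distance $200n^2L^{1/3}$.
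\end{result}

The separable state may be far from $\psi$ in trace distance, so it cannot be found by perturbing $\psi$. We obtain it in two steps from the gate-by-gate sampler of Bravyi, Gosset, and Liu~\cite{BGL}. That sampler turns an outcome in one basis into an outcome in another by updating one qubit at a time.

First, if two qubits are conditionally unentangled, updating one does not affect the update of the other. Correlated sampling~\cite{KT,Holenstein} makes this statement robust. Given a shared initial outcome, each part can then run the sampler without knowing what the others do. This yields a local hidden-variable model.

Second, we must replace the classical response of each part by a quantum state. We show that a distribution which loses little relative entropy under the sampler is close to the statistics of an actual state. At most $n$ bits of relative entropy are available on average, so the loss is small at most times. Entropy budgets of this kind appear in de Finetti theorems~\cite{BH} and in the analysis of locally stationary Markov chains~\cite{Liu}. A related link between slowly varying modulations and bottlenecks is known in phase retrieval~\cite{GR}.

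Result~\ref{res:model} determines the sample complexity up to a polynomial. It has three further consequences for pure targets. The connectivity criterion of Ref.~\cite{Du} for full inseparability is necessary up to a polynomial. Entanglement that trusted non-adaptive detectors certify efficiently is also certified efficiently by a Bell test. Finally, random Pauli measurements localize the entanglement of unique gapped ground states of few-body Hamiltonians with polynomial loss.

\textit{Magic and complexity certification.}
The first step above works because different parts act on disjoint qubits. Magic can instead be encoded in the relation between incompatible settings on the same qubits.

\begin{result}[Certification without localization, informal]
There are pure states whose magic is certified with constant sample complexity and constant robustness by non-adaptive Pauli measurements, but whose localizable magic is $2^{-\Omega(n)}$ for every subsystem of at most $0.99n$ qubits and every product Pauli basis on its complement.
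\end{result}

We encode three logical qubits in a $\mathrm{CCZ}$ state using repetition codes. The all-$X$, all-$Y$, and all-$Z$ settings each read the phase of one logical qubit, and together they expose the magic. Any single setting, however, collapses at least two logical qubits, which leaves a stabilizer state. A setting tailored to the code could avoid this collapse. We prevent such tailoring by superposing exponentially many random codes, adapting the random superpositions of Ref.~\cite{GHO}.

\section{Mathematical framework and protocol}\label{sec:framework}

\subsection{Measurements and localizable entanglement}

A \emph{product measurement} $b=(b_1,\dots,b_n)$ assigns a finite POVM to each qubit. We take all effects to have rank one, since any POVM is a coarse-graining of such a measurement. Write $p^b_\rho$ for the outcome distribution on a state $\rho$. For distributions $p,q$, let $\BC(p,q)=\sum_x\sqrt{p(x)q(x)}$ and
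\begin{equation}
h^2(p,q)=\sum_x\bigl(\sqrt{p(x)}-\sqrt{q(x)}\bigr)^2=2-2\BC(p,q).
\end{equation}

Let $\cP$ be a partition of the qubits into at least two parts. The free set $\SEP$ is the convex hull of the pure states that factorize over the parts. A protocol \emph{certifies entanglement} of a pure target $\psi$ if, given independent copies, it accepts $\psi$ with probability at least $2/3$ and accepts each $\sigma\in\SEP$ with probability at most $1/3$.

Let $N_\cP(\psi)$ be the fewest copies that suffice when each copy undergoes a product measurement. The measurement may depend on $\psi$, on random bits, and on outcomes from earlier copies, and classical computation is unrestricted. Let $\tN_\cP(\psi)$ be the same quantity when every qubit is measured in an independent, uniformly random Pauli basis.

A pure two-qubit state $\xi$ with Schmidt weights $1-\lambda\ge\lambda$ has concurrence $C(\xi)=2\sqrt{\lambda(1-\lambda)}$. Apply $b$ to all qubits except $i$ and $j$. The outcome $y$ leaves a pure state $\psi_y$ on the pair, and we set
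\begin{equation}
L_{ij}(\psi;b)=\bE_y\,C(\psi_y).
\end{equation}
The supremum over $b$, denoted $L_{ij}$, is the localizable entanglement~\cite{VPC,Popp} for non-adaptive measurements. The average over uniformly random Pauli bases is denoted $\tL_{ij}$. Define
\begin{equation}
L_\cP=\max_{i,j}L_{ij},\qquad \tL_\cP=\max_{i,j}\tL_{ij},
\end{equation}
where $i$ and $j$ range over qubits in different parts. Reference~\cite{Du} averages $\lambda$ instead of $C$. Since $C^2/4\le\lambda\le C/2$, the two conventions are polynomially equivalent.

\subsection{Protocol scheme and performance}

Our upper bounds use the protocol of Ref.~\cite{Du} on two qubits, with a partial-transpose witness in place of the fidelity witness. For each possible outcome $y$, the partial transpose $\psi_y^\Gamma$ has a unit eigenvector $\ket{\eta_y}$ with eigenvalue $-C(\psi_y)/2$. Put $W_y=-(\ketbra{\eta_y})^\Gamma$, and put $W_y=0$ for outcomes that $\psi$ never produces.

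In each round, measure the complement of $\{i,j\}$ with $b$, and measure $i$ and $j$ in random Pauli bases. If $\pi_i,\pi_j$ are the observed projectors, record the classical-shadow estimate~\cite{HKP}
\begin{equation}\label{eq:omega}
\omega=\tr\bigl[W_y\,(3\pi_i-I)\otimes(3\pi_j-I)\bigr].
\end{equation}
Accept if the empirical mean exceeds $\ell/4$, where $\ell=L_{ij}(\psi;b)$.

\begin{proposition}[Two-qubit witness]\label{prop:upper}
Let $i,j$ lie in different parts and let $\ell>0$. With $\cO(\ell^{-2}\log\delta^{-1})$ rounds and error probability at most $\delta$, the protocol rejects every state in $\SEP$ and accepts every state within trace distance $\ell/64$ of $\psi$. The same holds with $\ell=\tL_{ij}$ if $b$ is a fresh random Pauli basis in each round.
\end{proposition}

\section{Certifying quantum entanglement}\label{sec:ent}

\subsection{A separable model for local measurements}

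\begin{theorem}[Formal version of Result~\ref{res:model}]\label{thm:model}
For every pure $n$-qubit state $\psi$ and every partition $\cP$, there is $\sigma\in\SEP$ such that
\begin{equation}
h^2(p^b_\psi,p^b_\sigma)\le200\,n^2L_\cP^{1/3}
\end{equation}
for all product measurements $b$. There is also $\tilde\sigma\in\SEP$ such that, for a uniformly random Pauli basis $b$,
\begin{equation}
\bE_b\,h^2(p^b_\psi,p^b_{\tilde\sigma})\le200\,n^2\tL_\cP^{1/3}.
\end{equation}
\end{theorem}

The proof uses the following classical process. A \emph{configuration} $(b,x)$ consists of a product measurement and an outcome with $p^b_\psi(x)>0$. A \emph{move} $(i,b_i')$ replaces $b_i$ by $b_i'$ and redraws $x_i$. The new symbol follows the Born rule for $b_i'$ on the projected state of qubit $i$, given all other symbols. The marginal of those symbols does not depend on $b_i$. Hence a move sends $p_\psi^b$ to $p_\psi^{b'}$, where $b'$ is the updated measurement~\cite{BGL}.

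Fix a product basis $e$, called the reference basis, and a finitely supported distribution $\nu$ on product measurements. A \emph{sweep to $b$} on a set of qubits applies the moves $(i,b_i)$ for $i$ in that set, in increasing order. A \emph{round trip} draws a fresh $b\sim\nu$, sweeps to $b$, and then sweeps to $e$.

The first lemma says that the parts need not communicate.

\begin{lemma}[Decoupling of moves]\label{lem:decouple}
Give each part a finite list of moves on its own qubits, and draw $z\sim p^e_\psi$. In the \emph{joint run}, the lists are applied to $(e,z)$ one after another. In the \emph{isolated run}, each part independently applies its list to its own copy of $(e,z)$ and reports the final symbols of its own qubits. The two output distributions have total variation distance at most
\begin{equation}
6\sum L_{ij}(\psi;b).
\end{equation}
The sum runs over unordered pairs of moves from different lists, and $i,j$ are the qubits they act on. The measurement $b$ arises from $e$ by applying an initial segment of each list. The lengths of these segments depend only on the positions of the two moves.
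\end{lemma}

The second lemma turns the response of one part into a quantum state.

\begin{lemma}[Quantum realization]\label{lem:realize}
Run the process for a pure $m$-qubit state $\phi$, and put $p=p^e_\phi$. Let $\mu_{z,t}$ be the law of the outcome after $t$ round trips from $z$. Let $\mu^b_{z,t}$ be its law after a further sweep to $b$. Define the unit vector
\begin{equation}\label{eq:branch}
\ket{\phi_{z,t}}=\sum_{x:\,p(x)>0}\sqrt{\frac{\mu_{z,t}(x)}{p(x)}}\,\braket{x}{\phi}\ket{x}
\end{equation}
in the reference basis. Then
\begin{equation}
\sum_{t\ge0}\bE_{z\sim p}\bE_{b\sim\nu}\,h^2\bigl(p^b_{\phi_{z,t}},\mu^b_{z,t}\bigr)\le m^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:model}]
The parts share $z\sim p^e_\psi$ and a uniformly random time $t<R$. Each part takes the projected state of $\psi$ given the symbols of $z$ outside that part, and prepares the corresponding vector~\eqref{eq:branch}. The resulting state is separable. Lemma~\ref{lem:realize} matches its statistics to an isolated run with error $n^2/R$. Lemma~\ref{lem:decouple} matches that run to $\psi$ with error $\cO(n^2R^2L_\cP)$. We take $R\approx L_\cP^{-1/3}$ and remove the dependence on $\nu$ by minimax. Appendix~\ref{app:ent} gives the details.
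\end{proof}

\subsection{Optimal sample complexity}

\begin{theorem}[Certifiable if and only if localizable]\label{thm:samples}
There is a universal constant $K$ such that, for every partition $\cP$ and every pure $n$-qubit state $\psi\notin\SEP$,
\begin{equation}
\frac{1}{1800\,n^2L_\cP^{1/3}}\le N_\cP(\psi)\le\frac{K}{L_\cP^{2}}.
\end{equation}
The same inequalities hold for $\tN_\cP(\psi)$ and $\tL_\cP$.
\end{theorem}

Thus any protocol with $N$ samples can be replaced by the two-qubit witness with $\cO(n^{12}N^6)$ samples. That witness uses a single fixed setting on $n-2$ of the qubits.

A state is \emph{fully inseparable} if it is entangled across every bipartition. Let $\tau$ be the largest number for which the pairs with $L_{ij}\ge\tau$ form a connected graph on all qubits. Define $\tilde\tau$ in the same way from $\tL_{ij}$. Reference~\cite{Du} certifies full inseparability when $\tilde\tau=\Omega(1)$. Connectivity is also necessary.

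\begin{corollary}[Fully inseparable entanglement]\label{cor:full}
Certifying full inseparability of a fully inseparable pure target with product measurements requires $\Omega(n^{-2}\tau^{-1/3})$ samples, and $\cO(\tau^{-2}n\log n)$ suffice. With uniformly random Pauli measurements, the bounds are $\Omega(n^{-2}\tilde\tau^{-1/3})$ and $\cO(\tilde\tau^{-2}\log n)$.
\end{corollary}

Every entangled pure state violates a Bell inequality~\cite{Gisin,PR,GG}. Theorem~\ref{thm:samples} bounds the cost of observing a violation. Unlike the efficient self-test of generic states in Ref.~\cite{SelfTest}, the test below certifies only entanglement, but it needs no auxiliary Bell pairs.

\begin{corollary}[Untrusted detectors]\label{cor:bell}
For every pure $\psi\notin\SEP$, there is a Bell test with $n$ non-communicating devices and $\poly(n,N_\cP(\psi))$ independent, identical rounds with the following guarantees. Single-qubit measurements on $\psi$ pass with probability at least $2/3$. Devices sharing a state that is separable across $\cP$ pass with probability at most $1/3$, whatever their dimensions and measurements.
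\end{corollary}

The theorem can also be read as a lower bound on localizable entanglement. Reference~\cite{Du} evaluated this quantity numerically in two spin chains. The next statement applies to any unique ground state and assumes no two-point correlations.

\begin{corollary}[Ground states]\label{cor:ground}
Let $H=\sum_Qc_QQ$ be a real combination of Pauli strings of weight at most $w$, and put $J=\sum_Q|c_Q|$. Suppose that $H$ has a unique ground state $\psi$ with gap $\Delta$, and let $g=1-\max_{\sigma\in\SEP}\bra\psi\sigma\ket\psi$. Then
\begin{equation}
\tL_\cP\ge\left(\frac{\Delta g}{30\cdot3^w\,nJ}\right)^6 .
\end{equation}
\end{corollary}

\subsection{Remarks on the hypotheses}

Purity cannot be dropped. Consider an entangled state with positive partial transpose across a cut of one qubit against two~\cite{PHorodecki}. Every projected two-qubit state across the cut has positive partial transpose and is therefore separable~\cite{HHH96}. Yet Pauli tomography certifies the entanglement with finitely many samples.

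Some power of $n$ is also needed in the lower bound. For the $W$ state and a balanced cut, $L_\cP=2/n$ while $N_\cP=\cO(1)$; see Appendix~\ref{app:W}. We do not claim that our exponents are optimal.

\section{Certifying quantum magic and circuit complexity}\label{sec:magic}

\subsection{Magic that does not localize}

Measure the complement of a subsystem $A$ in a product Pauli basis $b$. Following Ref.~\cite{Du}, the localizable magic is
\begin{equation}
\mathrm{LM}_{A,b}(\psi)=\bE_y\Bigl[1-\max_{\phi}\abs{\braket{\phi}{\psi_y}}^2\Bigr],
\end{equation}
where $\phi$ ranges over the pure stabilizer states on $A$. Only Pauli bases are relevant here, since other bases can create magic from stabilizer states.

\begin{theorem}[Certifiable magic need not localize]\label{thm:magic}
Fix $\gamma\in(0,1)$. There is $c>0$ such that, for all large $n$, some pure $n$-qubit state $\psi$ has both of the following properties.
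\begin{enumerate}
\item A one-copy test with non-adaptive single-qubit Pauli measurements accepts $\psi$ with certainty. It rejects every mixture of stabilizer states with probability at least $7/288$.
\item For every $A$ with $|A|\le(1-\gamma)n$ and every product Pauli basis $b$ on its complement, $\mathrm{LM}_{A,b}(\psi)\le2^{-cn}$.
\end{enumerate}
\end{theorem}

A state within trace distance $1/100$ of $\psi$ fails the test with probability at most $1/100<7/288$. Hence $\cO(1)$ repetitions certify magic with constant robustness. In contrast, the gap of the localized witness is exponentially small for every choice of subsystem and basis covered by the theorem. The analogue of Theorem~\ref{thm:samples} for magic, with Pauli settings optimized on both sides, is therefore false.

\subsection{Complexity that does not localize}

Call a vector \emph{two-term} if it is a sum of two fully product vectors. A two-term state has at most one ebit across every cut and can be prepared with $\cO(n)$ gates~\cite{Schon}.

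\begin{theorem}[Certifiable complexity need not localize]\label{thm:complexity}
There is $c>0$ such that, for all large $n$, some pure $n$-qubit state $\psi$ has both of the following properties.
\begin{enumerate}
\item A protocol with $\cO(\sqrt n)$ rounds of non-adaptive single-qubit Pauli measurements accepts $\psi$ with certainty. With probability at least $2/3$, it rejects any mixture of $n$-qubit pure states that are each prepared from $\ket{0^n}$ by at most $2^{c\sqrt n}$ two-qubit gates on arbitrary pairs.
\item Measure any set of at least $n/2$ qubits in any product basis. The average infidelity between the projected state and the nearest two-term state is at most $2^{-c\sqrt n}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch of Theorems~\ref{thm:magic} and~\ref{thm:complexity}]
Choose $k$ Pauli settings that are far apart. Encode a $k$-qubit phase state in randomly oriented repetition codes, so that setting $l$ measures logical $X_l$ and all the other logical $Z$ operators. These settings, together with a test of the code space, verify the encoded state. Any product basis is close to at most one of the $k$ settings. For most codes it therefore collapses all logical qubits but one. We superpose exponentially many codes and show that the outcome also identifies the code, uniformly over all bases. Taking $k=3$ gives Theorem~\ref{thm:magic}. Taking $k=\Theta(\sqrt n)$ and random phases gives Theorem~\ref{thm:complexity}. The full argument is in Appendix~\ref{app:magic}.
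\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

For pure targets and non-adaptive single-qubit measurements, localization on two qubits accounts for all efficient entanglement certification. It does not account for all efficient certification of magic or circuit complexity. Small localizable magic should therefore not be read as evidence that magic is experimentally inaccessible.

Several questions remain. The test in Theorem~\ref{thm:magic} uses strongly correlated settings. We do not know whether magic that is efficiently certifiable with \emph{uniformly random} Pauli bases must localize. The best exponents in Theorem~\ref{thm:samples} are open, as is an analogue for genuine multipartite entanglement, where different components of a mixture may factorize across different cuts. Finally, our results concern samples only. Finding a good pair and setting, and computing the projected states, may be computationally hard.

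\onecolumngrid
\appendix

\section{Additional proofs on entanglement certification}\label{app:ent}

We use the following standard facts. The function $h$ is a metric. Its square is jointly convex, is subadditive on product distributions, and does not increase under coarse-graining. Moreover, $h^2\le2\TV$, $\TV\le h$, $\TV^2\le1-\BC^2$, and $h^2(p,q)\le\KL(p\|q)$, with relative entropy measured in nats.

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Equation~\eqref{eq:omega} gives $\omega=-\bra{\eta_y}(3\pi_i-I)\otimes(3\pi_j-I)^T\ket{\eta_y}$ or $\omega=0$, so $|\omega|\le4$. On an input $\rho$ with projected states $\rho_y$, its mean is $\bE_y\tr(W_y\rho_y)$. If $\rho\in\SEP$, every $\rho_y$ is separable, so $\rho_y^\Gamma\ge0$ and the mean is at most zero. On $\psi$ the mean is $\ell/2$. At trace distance at most $\ell/64$ from $\psi$, it is at least $\ell/2-8\ell/64=3\ell/8$. Both cases are at least $\ell/8$ from the threshold. Hoeffding's inequality bounds the error after $T$ rounds by $\exp(-T\ell^2/2048)$. For random $b$, average the same identities over $b$.
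\end{proof}

\subsection{Proof of Lemma~\ref{lem:decouple}: decoupling of moves}

\begin{proof}
\emph{Seeds.} Give each move an independent seed. A seed is an infinite sequence of independent pairs $(a,U)$, with $a$ uniform over the outcomes of the new measurement and $U$ uniform in $[0,1]$. To draw from a distribution $q$, output the first $a$ with $U<q(a)$. Suppose that one seed is used for two distributions $q,q'$ at total variation distance $\epsilon$. The first pair accepted for either of them is accepted for both with probability
\begin{equation}\label{eq:corr}
\frac{\sum_a\min\{q(a),q'(a)\}}{\sum_a\max\{q(a),q'(a)\}}=\frac{1-\epsilon}{1+\epsilon}\ge1-2\epsilon .
\end{equation}
Once its seed is fixed, a move is a deterministic map on configurations. We couple the two runs by using the same $z$ and the same seeds.

\emph{Two moves nearly commute.} Let $F$ and $G$ be moves on distinct qubits $i$ and $j$. Let $\kappa=(b,x)$, where $x\sim p^b_\psi$ is independent of their seeds. We claim that
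\begin{equation}\label{eq:square}
\Pr[FG\kappa\ne GF\kappa]\le6L_{ij}(\psi;b).
\end{equation}
Condition on the symbols $y$ outside $\{i,j\}$. In its Schmidt bases, $\ket{\psi_y}=\sqrt{1-\lambda}\ket{00}+\sqrt\lambda\ket{11}$. Any rank-one measurement of qubit $j$ leaves a pure state on qubit $i$ whose average infidelity with $\ket0$ is $\lambda$. Its average trace distance from $\ket0$ is thus at most $\sqrt\lambda$.

If $F$ acts first, it uses the state of qubit $i$ conditioned on $x_j$. If it acts second, it uses the state conditioned on the symbol $x_j'$ produced by $G$. Given $y$, each of $x_j$ and $x_j'$ has the Born distribution of its own measurement. The two conditional states therefore have average trace distance at most $2\sqrt\lambda$. Also, $(y,x_j,x_j')$ is independent of the seed of $F$. By Eq.~\eqref{eq:corr}, the symbol produced by $F$ depends on the order with probability at most $4\sqrt\lambda$. The same bound holds for $G$. Since $\lambda\le1/2$, we have $8\sqrt\lambda\le6C(\psi_y)$. Averaging over $y$ proves Eq.~\eqref{eq:square}.

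\emph{From two moves to whole lists.} Fix a part $P$ with list $G_1,\dots,G_v$. Let $F_1,\dots,F_u$ be the concatenation of the lists that precede it in the joint run. Define
\begin{equation}
\kappa_{s,t}=G_t\cdots G_1F_s\cdots F_1(e,z),\qquad 0\le s\le u,\quad0\le t\le v .
\end{equation}
The outcome in $\kappa_{s,t}$ has the Born distribution and is independent of the seeds of $F_{s+1}$ and $G_{t+1}$. Equation~\eqref{eq:square} therefore bounds the probability that these two moves fail to commute on $\kappa_{s,t}$.

Suppose that they commute for all $s<u$ and $t<v$. We show by induction on $t$ that $\kappa_{s+1,t}=F_{s+1}\kappa_{s,t}$. For $t=0$ this is the definition, and the inductive step is
\begin{equation}
\kappa_{s+1,t+1}=G_{t+1}F_{s+1}\kappa_{s,t}=F_{s+1}G_{t+1}\kappa_{s,t}=F_{s+1}\kappa_{s,t+1}.
\end{equation}
Hence $\kappa_{u,v}=F_u\cdots F_1\kappa_{0,v}$. The moves $F_s$ do not change symbols in $P$, so $\kappa_{u,v}$ and $\kappa_{0,v}$ agree on $P$. These are the outputs of $P$ in the joint run and the isolated run, respectively. Take a union bound over $P$, $s$, and $t$. Each pair of moves from different lists occurs exactly once, which proves the lemma.
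\end{proof}

\subsection{Proof of Lemma~\ref{lem:realize}: quantum realization}

\begin{proof}
Fix $z$, $t$, and $b$. For $0\le j\le m$, consider the hybrid measurement $(b_1,\dots,b_j,e_{j+1},\dots,e_m)$. Write its effects as $\ketbra{v_x}$, where $\ket{v_x}$ is a tensor product of fixed single-qubit vectors. Let $a_j(x)=\braket{v_x}{\phi}$ and $p_j=|a_j|^2$. Since $e_j$ is a basis and $b_j$ is a POVM, there is an isometry $V_j$, acting only on the $j$th symbol, that converts the amplitudes of any state from hybrid $j-1$ to hybrid $j$. In particular, $V_ja_{j-1}=a_j$.

Let $\mu_j$ be the law after $j$ moves of the sweep, starting from $\mu_0=\mu_{z,t}$. It is supported on the support of $p_j$. Put
\begin{equation}
D_j=\KL(\mu_j\|p_j),\qquad f_j=\sqrt{\mu_j/p_j}\;a_j ,
\end{equation}
with $f_j=0$ outside that support. Then $f_0$ is the amplitude vector of $\phi_{z,t}$, and $|f_m|^2=\mu^b_{z,t}$.

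Consider move $j$, and let $y$ denote all symbols except the $j$th. The distributions $p_{j-1}$ and $p_j$ have a common marginal $\bar p(y)$. Likewise, $\mu_{j-1}$ and $\mu_j$ have a common marginal $\bar\mu(y)$. Set $r(y)=\bar\mu(y)/\bar p(y)$, or zero if $\bar p(y)=0$. By the definition of a move, $\mu_j=r\,p_j$. Hence $D_j=\KL(\bar\mu\|\bar p)$, and the chain rule gives
\begin{equation}
D_{j-1}-D_j=\KL(\mu_{j-1}\|r\,p_{j-1})\ge h^2(\mu_{j-1},r\,p_{j-1})=\bigl\|f_{j-1}-\sqrt r\,a_{j-1}\bigr\|^2 .
\end{equation}
Because $r$ depends only on $y$, we have $V_j(\sqrt r\,a_{j-1})=\sqrt r\,a_j=f_j$. Thus $\|V_jf_{j-1}-f_j\|^2\le D_{j-1}-D_j$. Taking entrywise absolute values does not increase distances. The triangle and Cauchy--Schwarz inequalities now give
\begin{equation}\label{eq:onesweep}
h^2\bigl(p^b_{\phi_{z,t}},\mu^b_{z,t}\bigr)\le\|V_m\cdots V_1f_0-f_m\|^2\le m\bigl[\KL(\mu_{z,t}\|p)-\KL(\mu^b_{z,t}\|p^b_\phi)\bigr].
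\end{equation}

The sweep back to $e$ sends $p^b_\phi$ to $p$. Data processing and convexity imply
\begin{equation}
\KL(\mu_{z,t+1}\|p)\le\bE_b\,\KL(\mu^b_{z,t}\|p^b_\phi).
\end{equation}
After averaging Eq.~\eqref{eq:onesweep} over $b$, its sum over $t$ is therefore bounded by a telescoping sum, which is at most $m\,\KL(\mu_{z,0}\|p)=m\ln(1/p(z))$. The average of this bound over $z\sim p$ is at most $m^2\ln2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:model}}

\begin{proof}
Fix $e$, $\nu$, and an integer $R\ge1$. Draw $z\sim p^e_\psi$, and draw $t$ uniformly from $\{0,\dots,R-1\}$. For a part $P$, let $\phi^P$ be the pure projected state of $\psi$ on $P$, given the symbols of $z$ outside $P$. Conditional on those symbols, $z_P$ has law $p^e_{\phi^P}$. Moves inside $P$, with the outside held fixed, are exactly the moves for $\phi^P$. Let $\phi^P_{z,t}$ and $\mu^{P,b}_{z,t}$ be the objects of Lemma~\ref{lem:realize} for this state, the starting point $z_P$, and the restriction of $\nu$ to $P$. Define
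\begin{equation}
\sigma=\bE_{z,t}\bigotimes_{P\in\cP}\ketbra{\phi^P_{z,t}}\in\SEP,\qquad q^b=\bE_{z,t}\bigotimes_{P\in\cP}\mu^{P,b}_{z,t}.
\end{equation}
Convexity, subadditivity, and Lemma~\ref{lem:realize} give
\begin{equation}\label{eq:first}
\bE_{b\sim\nu}\,h^2(p^b_\sigma,q^b)\le\frac1R\sum_P|P|^2\le\frac{n^2}{R}.
\end{equation}

The distribution $q^b$ is the output of an isolated run with random lists. Each part performs $t$ round trips, using its own independent draws from $\nu$, and then sweeps to $b$. Condition on $t$ and on these draws, which are independent of $z$. The corresponding joint run has output distribution exactly $p^b_\psi$. Each qubit is moved $2t+1\le2R$ times, so there are at most $2n^2R^2$ pairs of moves from different lists. Lemma~\ref{lem:decouple} yields
\begin{equation}\label{eq:second}
h^2(q^b,p^b_\psi)\le2\TV(q^b,p^b_\psi)\le24n^2R^2L_\cP .
\end{equation}
Combining Eqs.~\eqref{eq:first} and~\eqref{eq:second},
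\begin{equation}\label{eq:combined}
\bE_{b\sim\nu}\,h^2(p^b_\psi,p^b_\sigma)\le\frac{2n^2}{R}+48n^2R^2L_\cP .
\end{equation}
If $L_\cP>0$, choose $R=\lceil L_\cP^{-1/3}\rceil\le2L_\cP^{-1/3}$. The right side is then at most $\epsilon:=200n^2L_\cP^{1/3}$. If $L_\cP=0$, let $R\to\infty$ and use compactness of $\SEP$.

We now remove the dependence on $\nu$. Fix a finite family of product measurements, and let $\nu$ range over the distributions on it. The left side of Eq.~\eqref{eq:combined} is continuous, convex in $\sigma$, and linear in $\nu$, and both domains are compact and convex. By the minimax theorem~\cite{Sion}, one $\sigma\in\SEP$ satisfies $h^2(p^b_\psi,p^b_\sigma)\le\epsilon$ for the whole family. The closed sets $\{\sigma\in\SEP:h^2(p^b_\psi,p^b_\sigma)\le\epsilon\}$ thus have the finite intersection property. Compactness gives a state that belongs to all of them, proving the first claim.

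For the second claim, let $\nu$ be uniform on Pauli bases and also draw $e$ from $\nu$. Consider a term $L_{ij}(\psi;b')$ in Lemma~\ref{lem:decouple}. The basis of each qubit in $b'$ is copied from $e$, from a round-trip draw, or from the final $b$. Which source is used depends only on $t$ and the positions of the two moves. Hence $b'$ is a uniformly random Pauli basis, and the term has expectation $\tL_{ij}$. So Eq.~\eqref{eq:combined} holds on average over $e$, with $\tL_\cP$ in place of $L_\cP$. Choose $R$ as before, using $\tL_\cP$, and average $\sigma$ over $e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:samples} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Pauli statistics determine a state, so Theorem~\ref{thm:model} and $\psi\notin\SEP$ imply $L_\cP\ge\tL_\cP>0$. The upper bounds follow from Proposition~\ref{prop:upper}. In the first case we choose $i,j,b$ with $L_{ij}(\psi;b)\ge L_\cP/2$.

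For the lower bound, take $\sigma$ from Theorem~\ref{thm:model} and put $\epsilon=200n^2L_\cP^{1/3}$. We may assume $\epsilon<2$. Whatever the earlier record, the next outcome distributions under $\psi$ and $\sigma$ have $\BC\ge1-\epsilon/2$. By induction, the two distributions of the complete $N$-round record have $\BC\ge(1-\epsilon/2)^N\ge1-N\epsilon/2$. Certification requires $\TV\ge1/3$, and hence $\BC\le\sqrt{8/9}\le17/18$. Thus $N\ge1/(9\epsilon)$. For random Pauli measurements, use $\tilde\sigma$ and regard the basis as part of the outcome.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
A graph is connected exactly when every cut contains an edge. Hence $\tau$ is the minimum of $L_\cP$ over bipartitions, and likewise for $\tilde\tau$. Theorem~\ref{thm:samples} for a minimizing cut gives the lower bounds. For the upper bounds, take a spanning tree of the connected graph and apply Proposition~\ref{prop:upper} to each edge with $\delta=1/(3n)$. A state that is separable across some cut fails the test of an edge crossing it. With random Pauli bases, all edges can use the same data, as in Ref.~\cite{Du}.
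\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bell}]
Write $L=L_\cP$, and choose $i,j$ in different parts and $b$ with $L_{ij}(\psi;b)\ge L/2$. A pure two-qubit state with concurrence $C$ attains the CHSH value $2\sqrt{1+C^2}\ge2+4C^2/5$ with projective measurements~\cite{HHH95}. The average optimal value for $\psi_y$ is thus at least $2+L^2/5$.

Take a net of $D=\cO(L^{-4})$ Bloch directions with precision $L^2/80$. Rounding the four optimal directions to the net costs at most $L^2/10$. This assigns a CHSH expression to each $y$; use an arbitrary one for outcomes that $\psi$ never produces. Devices $i$ and $j$ receive independent uniform directions from the net and output signs. The other devices output $y$. The score is $D^2$ times the product of the two signs times the coefficient of the received pair of directions in the expression for $y$.

The score has magnitude at most $4D^2$, and its honest mean is at least $2+L^2/10$. If the shared state is separable across $\cP$, then conditioning on $y$ leaves a separable state on devices $i,j$, independent of their inputs. The mean is then at most $2$. By Hoeffding's inequality, $\poly(1/L)$ rounds suffice. Finally, Theorem~\ref{thm:samples} gives $1/L\le(1800n^2N_\cP)^3$.
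\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ground}]
The state $\tilde\sigma$ of Theorem~\ref{thm:model} has energy at least $\Delta g$ above that of $\psi$. From one random Pauli measurement, estimate each string $Q$ by $3^{\mathrm{weight}(Q)}$ times its observed value if the bases match it, and by zero otherwise. The resulting energy estimate is unbiased and has magnitude at most $3^wJ$. Using $\TV\le h$, we get $\Delta g\le2\cdot3^wJ\,(200n^2\tL_\cP^{1/3})^{1/2}$. Since $2\sqrt{200}<30$, the claim follows.
\end{proof}

\subsection{The $W$ state}\label{app:W}

Every projected state of a pair has the form $\alpha\ket{00}+\beta(\ket{01}+\ket{10})/\sqrt2$ and has concurrence $|\beta|^2$. The reduced state of the pair fixes $\bE|\beta|^2=2/n$, so $L_\cP=2/n$.

For even $n$, let $S_1,S_2$ be the sums of the $X$ operators over the two halves, and set $\sgn(0)=0$. On the $W$ state, the all-$Z$ outcome always has weight one. Also, $\langle\sgn(S_1)\sgn(S_2)\rangle=(2/n)(\bE|S|)^2\ge1/3$, where $S$ is a sum of $n/2$ independent random signs. Now let a state that factorizes across the cut give weight one with probability $1-\eta$. One of its two factors has fidelity at least $1-2\eta$ with $\ket{0\cdots0}$, so its sign correlation is $\cO(\sqrt\eta)$. By concavity, this bound extends to mixtures. The all-$X$ and all-$Z$ settings therefore certify entanglement with $\cO(1)$ samples.

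\section{Additional proofs on magic and complexity certification}\label{app:magic}

\subsection{An encoding that prevents localization}

For $f:\{0,1\}^k\to\{0,1\}$, let $\ket f=2^{-k/2}\sum_u(-1)^{f(u)}\ket u$. A \emph{Clifford isometry} appends qubits in $\ket0$ and then applies a Clifford unitary.

\begin{lemma}\label{lem:encoding}
Fix $\theta>0$, and let $m$ be sufficiently large. Let $d\ge\theta m$ and $3\le k\le\sqrt d/10$ be integers. Let $s^1,\dots,s^k\in\{X,Y,Z\}^m$ differ pairwise in at least $d$ positions. Call $B\subseteq[m]$ \emph{separating} if they differ pairwise in at least $d$ positions of $B$. Put $r=\lfloor d/(16k)\rfloor$ and $M=2^r$.

There are Clifford isometries $E_\alpha$ from $k$ to $m$ qubits, indexed by $\alpha\in\{0,1\}^r$, with the following properties. For any $f$, define on an $r$-qubit index register and an $m$-qubit data register
\begin{equation}
\ket{\psi_f}=\frac1{\sqrt M}\sum_\alpha\ket\alpha\otimes E_\alpha\ket f,\qquad
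\Pi_f=\sum_\alpha\ketbra\alpha\otimes E_\alpha\ketbra fE_\alpha^\dagger .
\end{equation}
\begin{enumerate}
\item[(a)] A one-copy test with non-adaptive single-qubit Pauli measurements accepts $\psi_f$ with certainty and rejects any $\rho$ with probability at least $[1-\tr(\Pi_f\rho)]/(6k)$.
\item[(b)] Measure, in any product basis, a set of qubits whose intersection with the data register is separating. Let $\ket{\psi_{f,y}}$ be the unnormalized projected vectors. There are two-term vectors $\ket{\chi_y}$ with
\begin{equation}\label{eq:hiding}
\sum_y\bigl\|\ket{\psi_{f,y}}-\ket{\chi_y}\bigr\|^2\le4\cdot2^{-d/(100k)}.
\end{equation}
If the basis is Pauli, each $\ket{\chi_y}$ is a scalar multiple of a stabilizer state.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Choose the $M$ encodings independently as follows. For each data qubit $i$, independently pick a uniform block label $J_i\in[k]$. Then pick $Q_i$ uniformly from the four signed Pauli operators that anticommute with $s_i^{J_i}$. Let $\ket{Q_i}$ be its $+1$ eigenstate, and set
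\begin{equation}
E_\alpha\ket u=\bigotimes_{i=1}^m\bigl(s_i^{J_i}\bigr)^{u_{J_i}}\ket{Q_i}.
\end{equation}
On this product state, $Q_i$ has the value $(-1)^{u_{J_i}}$. The operator $\bar X_l=\prod_{i:J_i=l}s_i^l$ flips $u_l$.

Call an encoding \emph{regular} if, for all $l\ne l'$, some qubit $i$ in block $l'$ has $Q_i=\pm s_i^l$. Each position where $s^l$ and $s^{l'}$ differ has this property with probability $1/(2k)$. All $M$ encodings are therefore regular except with probability $Mk^2e^{-d/(2k)}=o(1)$. In a regular encoding every block is nonempty. The map $E_\alpha$ then consists of repetition encodings followed by single-qubit Cliffords, so it is a Clifford isometry.

\emph{Proof of (a).} Measure the index register in the $Z$ basis to obtain $\alpha$. On the data register, use one of the following two tests, each with probability $1/2$. The settings do not depend on $\alpha$.

In the first test, measure in a uniformly random Pauli basis. Reject if two qubits of one block were measured along their axes $Q_i$ and gave different values of $Q_i$. The rejection operator is diagonal in the joint eigenbasis of the $Q_i$. It vanishes on the range of $E_\alpha$. It is at least $1/9$ on the orthogonal complement, because a fixed disagreeing pair is measured along its axes with probability $1/9$.

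In the second test, choose $l\in[k]$ uniformly and measure in the setting $s^l$. This gives the value of $\bar X_l$. By regularity, it also gives $u_{l'}$ for every $l'\ne l$, read from one designated qubit of block $l'$. Let $u^{\oplus l}$ denote $u$ with bit $l$ flipped. Accept if $\bar X_l=(-1)^{f(u)+f(u^{\oplus l})}$; the right side does not depend on $u_l$. This is an encoded version of the stabilizer test for hypergraph states~\cite{MTH}.

The rejection operators of the second test commute with $Q_iQ_{i'}$ whenever $i,i'$ lie in the same block. They therefore preserve the range of $E_\alpha$. On that range they act as $U_f\frac{I-X_l}2U_f$, where $U_f\ket u=(-1)^{f(u)}\ket u$. These commuting projectors have common kernel spanned by $\ket f$, so their sum is at least $I-\ketbra f$. Altogether, the rejection operator for index $\alpha$ annihilates $E_\alpha\ket f$, and on the orthogonal complement of that vector it is at least $\min\{1/18,1/(2k)\}\ge1/(6k)$. This proves (a).

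\emph{A classical decoding problem.} Fix a separating set $B$ and a product basis $b$ on it. Let $\vec b_i$ be the unit Bloch vector of the basis on qubit $i$, and identify Pauli operators with their axes. Put
\begin{equation}
\Lambda_l=\sum_{i\in B}\bigl[1-(\vec b_i\cdot s^l_i)^2\bigr].
\end{equation}
Distinct Pauli axes are orthogonal, so $\Lambda_l+\Lambda_{l'}\ge d$ for $l\ne l'$. Let $l_0$ minimize $\Lambda_l$. Then $\Lambda_l\ge d/2$ for every $l\ne l_0$.

Let $p_{\alpha,u}$ be the outcome distribution on $B$ of the product state $E_\alpha\ket u$. Group the pairs $(\alpha,u)$ into \emph{classes} $a$ of size two by forgetting the bit $u_{l_0}$. Define
\begin{equation}
w_a(y)=\frac1{M2^k}\sum_{(\alpha,u)\in a}p_{\alpha,u}(y),\qquad \err=1-\sum_y\max_aw_a(y).
\end{equation}
Thus $\err$ is the least probability of error in guessing the class of a uniformly random $(\alpha,u)$ from $y$. Each nonmaximal weight is at most its geometric mean with a maximal one. Hence
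\begin{equation}\label{eq:errBC}
\err\le\sum_{a\ne a'}\sum_y\sqrt{w_a(y)w_{a'}(y)}\le\frac1{M2^k}\sum\BC(p_{\alpha,u},p_{\beta,v}),
\end{equation}
where the last sum runs over $(\alpha,u)$ and $(\beta,v)$ in different classes.

Each term factorizes over the qubits of $B$, and the factors are independent under the random choice of encodings. Write $c_i=\vec b_i\cdot Q_i$. Conditional on $J_i=l$, the variable $c_i$ is symmetric about zero and has second moment $[1-(\vec b_i\cdot s_i^l)^2]/2$. There are two cases.

If $\alpha=\beta$, then $u_l\ne v_l$ for some $l\ne l_0$. A qubit in block $l$ contributes the factor $\sqrt{1-c_i^2}\le1-c_i^2/2$, and any other qubit contributes at most one. The expected product is at most $e^{-\Lambda_l/(4k)}\le e^{-d/(8k)}$.

If $\alpha\ne\beta$, independence and sign symmetry show that qubit $i$ contributes, in expectation,
\begin{equation}
\Bigl(\bE\,\tfrac12\bigl[\sqrt{1+c_i}+\sqrt{1-c_i}\bigr]\Bigr)^2\le\bigl(1-\bE c_i^2/8\bigr)^2\le e^{-\bE c_i^2/4}.
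\end{equation}
Here $\sum_{i\in B}\bE c_i^2=\sum_l\Lambda_l/(2k)\ge(k-1)d/(4k)\ge d/6$. The expected product is at most $e^{-d/24}\le e^{-d/(8k)}$.

Equation~\eqref{eq:errBC} now gives $\bE\,\err\le M2^ke^{-d/(8k)}$.

\emph{All bases at once.} The classes with a given index $\alpha$ have total weight $1/M$. Replacing one encoding therefore changes $\err$ by at most $1/M$. The bounded-differences inequality~\cite{McDiarmid} gives
\begin{equation}
\Pr\bigl[\err>\bE\,\err+M^{-1/3}\bigr]\le\exp(-2M^{1/3}).
\end{equation}
Take a net of Bloch directions with precision $1/(Mm)$. There are $\exp(\cO(m^2))$ choices of $B$ and of a product basis from the net. Since $M\ge2^{\sqrt{\theta m}/2}$ for large $m$, a union bound covers all of them with probability $1-o(1)$. Fix regular encodings for which these bounds hold.

For an arbitrary basis, use the value of $l_0$ and the decoder belonging to a nearest basis from the net. Each $p_{\alpha,u}$ changes by at most $1/M$ in total variation. Thus every separating $B$ and every product basis on it admit an $l_0$ for which
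\begin{equation}\label{eq:erruniform}
\err\le M2^ke^{-d/(8k)}+2M^{-1/3}.
\end{equation}

\emph{Proof of (b).} Write $\ket{\psi_f}=\sum_a\ket{\varphi_a}$, where
\begin{equation}
\ket{\varphi_a}=\frac1{\sqrt{M2^k}}\sum_{(\alpha,u)\in a}(-1)^{f(u)}\ket\alpha\otimes E_\alpha\ket u .
\end{equation}
Each $\ket{\varphi_a}$ is two-term. It is also a multiple of a stabilizer state, because it encodes $k-1$ computational-basis qubits and one qubit in $\ket\pm$.

First measure only the data qubits in $B$, and let $\ket{\varphi_{a,y}}$ be the unnormalized projection of $\ket{\varphi_a}$. Then $\|\varphi_{a,y}\|^2\le2w_a(y)$. Let $a(y)$ maximize $w_a(y)$, and set $\ket{\chi_y}=\ket{\varphi_{a(y),y}}$. Vectors with different indices $\alpha$ are still orthogonal, and each index has $2^{k-1}$ classes. By Cauchy--Schwarz,
\begin{equation}
\sum_y\bigl\|\ket{\psi_{f,y}}-\ket{\chi_y}\bigr\|^2\le2^{k-1}\sum_y\sum_{a\ne a(y)}\|\varphi_{a,y}\|^2\le2^k\,\err .
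\end{equation}
Put $x=d/k$. Then $k\le x/100$ and $2^{x/16-1}\le M\le2^{x/16}$. By Eq.~\eqref{eq:erruniform},
\begin{equation}
2^k\,\err\le2^{x/50+x/16-x/8}+2^{4/3}\,2^{x/100-x/48}\le4\cdot2^{-x/100}.
\end{equation}
If index qubits are measured too, project both $\ket{\psi_{f,y}}$ and $\ket{\chi_y}$ onto their outcomes. The total squared error does not change. Product projections preserve two-term vectors, and Pauli projections preserve scalar multiples of stabilizer states. This proves (b).
\end{proof}

For a vector $\ket v$ and a unit vector $\ket\phi$, we have $\|v\|^2-\abs{\braket{\phi}{v}}^2=\min_{c\in\mathbb C}\|v-c\phi\|^2$. The left side of Eq.~\eqref{eq:hiding} therefore bounds the average infidelity of the projected state with the nearest two-term state. For a Pauli basis, it also bounds the localizable magic.

\subsection{Proof of Theorem~\ref{thm:magic}}

\begin{proof}
Apply Lemma~\ref{lem:encoding} with $k=3$, $d=\lceil\gamma n/2\rceil$, $m=n-\lfloor d/48\rfloor$, and the strings $X^m,Y^m,Z^m$. Let $f(u)=u_1u_2u_3$. For large $n$, any set of at least $\gamma n$ qubits contains at least $d$ data qubits, and these form a separating set. Part (b) gives $\mathrm{LM}_{A,b}(\psi_f)\le4\cdot2^{-\gamma n/600}$, which proves the second claim.

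For the first claim, we recall why $\ket f$ has stabilizer fidelity at most $9/16$~\cite{Bravyi19}. For $v\ne0$, the function $f(u)+f(u\oplus v)$ is a quadratic polynomial whose alternating form has rank two. Adding any linear function gives a bias of magnitude $0$ or $1/2$. A nonidentity diagonal Pauli has expectation zero. Hence every nonidentity Pauli has expectation at most $1/2$ in magnitude on $\ket f$. Expanding a stabilizer state over its eight stabilizers bounds the fidelity by $(1+7/2)/8=9/16$.

Measuring the index of a stabilizer mixture $\sigma$ leaves a stabilizer mixture on the data. Applying $E_\alpha^\dagger$ then leaves a subnormalized stabilizer mixture. Thus $\tr(\Pi_f\sigma)\le9/16$. By part (a), $\sigma$ is rejected with probability at least $(7/16)/18=7/288$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complexity}}

\begin{proof}
Take $d=\lfloor n/10\rfloor$, $k=\lfloor\sqrt d/10\rfloor$, and $m=n-\lfloor d/(16k)\rfloor=n-\cO(\sqrt n)$. By Hoeffding's inequality, $k$ uniformly random Pauli strings differ pairwise in at least $0.65m$ positions with probability $1-o(1)$. Fix such strings. Deleting at most $n/2$ positions leaves at least $0.65m-n/2\ge d$ differences. Part (b) of Lemma~\ref{lem:encoding} now proves the second claim for every $f$.

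Fix the encodings, and choose $f$ uniformly at random. For a state $\sigma$, put $\sigma'=\sum_\alpha E_\alpha^\dagger\bra\alpha\sigma\ket\alpha E_\alpha$. This positive operator has trace at most one, does not depend on $f$, and satisfies $\tr(\Pi_f\sigma)=\bra f\sigma'\ket f$. For a fixed unit vector $\ket v$, Hoeffding's inequality for the real and imaginary parts gives $\Pr[\abs{\braket vf}^2\ge1/4]\le4\exp(-2^k/16)$. A union bound over an eigenbasis of $\sigma'$ yields
\begin{equation}
\Pr_f\bigl[\tr(\Pi_f\sigma)\ge1/4\bigr]\le2^{k+2}\exp(-2^k/16).
\end{equation}

Let $G=\lfloor2^{k/2}\rfloor$. Discretize each gate to precision $1/(4G)$ in operator norm. This gives a trace-distance $1/4$-net of size $\exp[\cO(G\log(nG))]=\exp[o(2^k)]$ for the states prepared with at most $G$ gates. By a union bound, some $f$ satisfies $\tr(\Pi_f\sigma)\le1/2$ for all these states, and hence for their mixtures. Part (a) rejects each such mixture with probability at least $1/(12k)$ per round. Run $24k=\cO(\sqrt n)$ rounds and reject if any round fails. The target is always accepted, while each such mixture is accepted with probability at most $e^{-2}<1/3$.
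\end{proof}

\end{document}
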